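\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE\bf Self-Tuned Filters with Global Approximation Guarantees for\\
Derivative-Free Identification of Single-Output Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free data-driven control relies on a filter chosen by the user. Under measurement noise, the right filter depends on the unknown plant, which leads to the nonconvex problems of output-error and errors-in-variables identification. This paper gives an iteration that tunes the filter from the data. Its result is compared with the global minimum of the misfit over single-output models of order $n$ and bandwidth at most $\Omega$.

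For a fixed number of noisy channels, $O(n\log(2+\Omega T))$ passes over an arbitrary record of length $T$ yield, with probability at least $1/2$, a model of order $n$ with complex coefficients whose misfit is within a factor $O(\sqrt{n\log n})$ of the minimum. With output noise only, they also yield a real model of order $2n$ within a factor $2\sqrt{n+1}$. A real model of order $n$ within a constant factor is obtained if the data single out the plant by a constant margin and the plant polynomial acting on the noisy channels has no imaginary zeros.

In discrete time no bandwidth bound is needed, and any $N$ samples also yield a real model of order $n$ within a factor $O(\sqrt{nN})$, with probability at least $1/2$. This provides approximation algorithms of polynomial arithmetic complexity for Hankel structured total least squares.
\end{abstract}

\section{Introduction}
Learning from a continuous-time trajectory requires a way around the derivatives that appear in the plant equations. Bosso, Borghesi, Iannelli, Notarstefano, and Teel \cite{bosso2024} showed that a stable filter of the input and output, together with auxiliary signals that absorb its transient, gives an exact linear relation from which a stabilizing controller can be computed. The method was extended to multivariable plants in \cite{bosso2025}, where the influence of the filter under noise is left as a question. Noisy data are treated in \cite{bosso2025noisy} through a bound on the filtered noise. For measurement noise, that bound involves the ratio between the unknown plant polynomial and the filter polynomial. Filter-free conditions for stabilization are given in \cite{wakaiki2026}.

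The same ratio is an old obstacle in system identification. The natural measure of fit is the \emph{misfit}, the size of the smallest correction of the measurements that makes a model exact \cite{aoki1970,roorda1995}. Its minimization includes output-error identification, errors-in-variables identification, and exponential fitting. In discrete time it is known as Hankel structured total least squares, or structured low-rank approximation \cite{demoor1993,markovsky2008}. A filtered regression computes the misfit of a model when the filter is matched to that model, and this dependence makes the problem nonconvex.

The standard methods take the next filter from the last estimate \cite{steiglitz1965,young1980,bresler1986} or use local optimization \cite{usevich2014}. Algebraic methods find the global minimum by computing all critical points, whose number grows rapidly with the dimensions \cite{ottaviani2014}. The semidefinite relaxation of \cite{cifuentes2021} is exact for sufficiently small noise under regularity assumptions. Other guarantees rest on stochastic assumptions \cite{everitt2016,hardt2018}, or concern undamped sinusoids and return a model of polynomially larger size \cite{chen2016}. To our knowledge, no efficient method was known to keep the order at $n$ or $2n$ and come within a factor polynomial in $n$ of the minimum misfit on every record.

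This paper provides such a method. It repeats the filtering step of \cite{bosso2024}, but builds the next filter from the whole inverse Gramian of the regression rather than from one estimate. The resulting map is monotone and concave, and $K$ iterations replace the loss caused by the initial filter with its $K$-th root. Models are then read from the tuned filter, with two kinds of guarantee.
\begin{itemize}
\item For arbitrary data, the approximation factor depends only on the order and on the number of noisy channels, provided that complex coefficients or order $2n$ are accepted. No excitation, stability, or noise statistics are assumed.
\item If the data single out the plant, and its polynomial does not vanish on the imaginary axis, the model is real, has order $n$, and is nearly optimal. The admissible noise level and the accuracy are then optimal up to factors that do not depend on the order.
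\end{itemize}
In continuous time the comparison is with models of bounded bandwidth, and the number of passes is logarithmic in the bound.

Three earlier ideas are used. Replacing a denominator with a positive spectral density of twice the degree underlies the $\mathcal H_\infty$ model reduction method of Sou, Megretski, and Daniel \cite{sou2008}, which is the closest precedent for our model of order $2n$. Gaussian rounding under quadratic lower bounds, including the advantage of complex over real vectors, is studied in \cite{luo2007}. The analysis of the iteration follows the comparison arguments of nonlinear Perron--Frobenius theory \cite{lemmens2012}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:tuning} presents the tuning algorithm, and Section~\ref{sec:models} extracts models from it. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:conclusion} lists what remains open.

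\emph{Notation:} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $^*$ for the conjugate transpose. The symbols $\succ$ and $\succeq$ refer to the order of Hermitian matrices. We set $\partial\coloneqq\mathrm d/\mathrm dt$, and differential equations hold in the sense of distributions on $(0,T)$. A relation such as $|E|\le|F|$ between polynomial or rational matrices is meant at every $s=\ii\omega$, $\omega\in\R$.

\section{Problem Statement and Preliminaries}\label{sec:problem}
Suppose that the square-integrable dataset
\begin{equation}\label{eq:dataset}
(u(t),y(t))\in\R^m\times\R^q,\qquad t\in[0,T],
\end{equation}
is available. The vector $y$ collects the $q\ge1$ channels measured with noise, and $u$ collects the $m\ge0$ channels known exactly.

\begin{definition}\label{def:model}
A \emph{model of order} $n\ge1$ is a nonzero $1\times q$ polynomial row $A(s)$ of degree at most $n$, with real or complex coefficients. Its \emph{misfit} is
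\begin{equation}\label{eq:misfit}
\mu(A)\coloneqq\inf\big\{\|v\| : A(\partial)(y-v)=B(\partial)u\ \text{ for some }B\big\},
\end{equation}
where $B$ ranges over the $1\times m$ polynomial rows of degree at most $n$. If $\deg A=n$, the \emph{bandwidth} of $A$ is the largest modulus of a complex root of the polynomial $\omega\mapsto|A(\ii\omega)|^2$. Otherwise, the bandwidth is infinite.
\end{definition}

The initial condition is free in \eqref{eq:misfit}. For real $A$, both $v$ and $B$ can be taken real. A model of lower order can be multiplied by a power of $s$ without increasing its misfit or its bandwidth. The main cases are the following.
\begin{itemize}
\item For $q=1$, we obtain output-error identification of the plant $B(s)/A(s)$. The bandwidth is the largest modulus of a pole.
\item For $m=0$ and $q\ge2$, we obtain errors-in-variables identification, where $y$ contains the output and all the inputs.
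\item For $m=0$ and $q=1$, we obtain approximation by $n$ exponentials, with arbitrary damping and multiplicities.
\end{itemize}
Our goal is to compute a model whose misfit is comparable with
\begin{equation}\label{eq:optimum}
\mu^\star_\Omega\coloneqq\inf\{\mu(A): A\text{ has order }n\text{ and bandwidth at most }\Omega\}.
\end{equation}
The infimum includes complex models, so a bound in terms of $\mu^\star_\Omega$ also holds against the best real model. In particular, if the data come from a plant in this class, then $\mu^\star_\Omega$ does not exceed the norm of the noise.

Let $r\coloneqq q(n+1)$. We write models of order $n$ as $A=\theta\psi$, with $\theta\in\C^{1\times r}$ and
\begin{equation}\label{eq:psi}
\psi(s)\coloneqq\col\big((1-Ts)^k(1+Ts)^{n-k}\big)_{k=0}^n\otimes I_q .
\end{equation}

\section{Filter Tuning from Noisy Data}\label{sec:tuning}
We first relate the misfit to the filtered regression, and then use this relation to update the filter.

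\subsection{Filtered Regression and Misfit}
Let $d$ be a real Hurwitz polynomial of degree $n$. A \emph{pass} over the data consists of the following operations. Let $z(t)\in\R^r$ be the response of the filter $\psi/d$ to $y$. Let $\zeta(t)$ collect the responses of $s^k/d$, $0\le k\le n$, to the entries of $u$. All filters start at rest. Let $\chi(t)\in\R^n$ be a basis of solutions of $d(\partial)\chi=0$. Finally, let $e(t)\in\R^r$ be the residual of the least-squares regression of $z$ on $(\zeta,\chi)$ in $L^2(0,T)$, and define
\begin{equation}\label{eq:gram}
M_d\coloneqq\int_0^Te(t)e(t)^\top\dd t .
\end{equation}
For the filter polynomials used in \cite{bosso2024}, the entries of $(z,\zeta)$ are linear combinations of the measured signals and of the filter states, and $\chi$ is the state of the auxiliary dynamics. No signal is differentiated.

To compare different filters, let $E$ be a nonzero polynomial row of any length, and let $\nu_E(A)$ be the infimum of $\|f\|$ over all $f$ and $B$ such that
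\begin{equation}\label{eq:explain}
E(\partial)f=A(\partial)y-B(\partial)u ,
\end{equation}
with $B$ as in Definition~\ref{def:model}. Then $\nu_E$ is a seminorm in $A$, possibly infinite, and $\mu(A)=\nu_A(A)$.

\begin{lemma}\label{lem:compare}
Let $E$ and $F$ be nonzero polynomial rows.
\begin{enumerate}
\item If $f$ satisfies \eqref{eq:explain} and $\hat f$ is the Fourier transform of its extension by zero, then
\begin{equation}\label{eq:fourier}
\nu_F(A)^2\le\frac1{2\pi}\int_\R\frac{|E\hat f|^2}{|F|^2}\dd\omega .
\end{equation}
In particular, $|E|\le\gamma|F|$ implies $\nu_F\le\gamma\nu_E$.
\item For all $\theta\in\C^{1\times r}$, it holds that $\nu_d(\theta\psi)^2=\theta M_d\theta^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the integral in \eqref{eq:fourier} is finite, define $h\in L^2(\R)$ by $\hat h=F^*E\hat f/|F|^2$. Then $F(\partial)h=E(\partial)f$ on $\R$. Restricting $h$ to $(0,T)$ and using Plancherel's identity proves point 1.

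For $E=d$ and $A=\theta\psi$, the solutions of \eqref{eq:explain}, as $B$ varies, are the sums of $\theta z$ and a linear combination of the entries of $(\zeta,\chi)$. The one of least norm is $\theta e$, which proves point 2.
\end{proof}

Thus, the regression returns exactly $\mu(A)$ when $|d|=|A|$. We will use filters matched to a mixture of models. For a real $r\times r$ matrix $X\succ0$, let $d_X$ be the real Hurwitz polynomial of degree $n$, unique up to sign, such that
\begin{equation}\label{eq:factor}
|d_X|^2=\tr(\psi^*X\psi).
\end{equation}
It exists because the right-hand side is a positive even polynomial in $\omega$ of degree $2n$. We write $M(X)\coloneqq M_{d_X}$.

\begin{assumption}\label{hyp:noisy}
The matrix $M(I_r)$ is positive definite.
\end{assumption}

This assumption only removes a trivial case. If it fails, any real null vector of $M(I_r)$ is a model with zero misfit, and the problem is solved. If it holds, then $M(X)\succ0$ for every $X\succ0$ by Lemma~\ref{lem:compare}, and we can define
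\begin{equation}
\Phi(X)\coloneqq M(X)^{-1}.
\end{equation}

\begin{lemma}\label{lem:phi}
Under Assumption~\ref{hyp:noisy}, for all $X,X'\succ0$ and $\gamma>0$:
\begin{enumerate}
\item $\Phi(\gamma X)=\gamma\Phi(X)$ and $\Phi(X+X')\succeq\Phi(X)+\Phi(X')$.
\item If $A=\theta\psi$ is a model and $X\succeq\gamma\,\theta^*\theta$, then $\mu(A)>0$ and $\Phi(X)\succeq\gamma\,\mu(A)^{-2}\theta^*\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Homogeneity follows from $|d_{\gamma X}|=\sqrt\gamma\,|d_X|$. Let $P\coloneqq\Phi(X)$ and $P'\coloneqq\Phi(X')$. Split a real row $\theta$ into $\theta_1\coloneqq\theta(P+P')^{-1}P$ and $\theta_2\coloneqq\theta(P+P')^{-1}P'$. Stacking the optimal solutions of \eqref{eq:explain} for $(d_X,\theta_1\psi)$ and for $(d_{X'},\theta_2\psi)$ gives a solution for $E=[d_X\;\,d_{X'}]$ and $A=\theta\psi$. Since $|E|=|d_{X+X'}|$, Lemma~\ref{lem:compare} yields
\[
\theta M(X+X')\theta^\top\le\theta_1P^{-1}\theta_1^\top+\theta_2P'^{-1}\theta_2^\top=\theta(P+P')^{-1}\theta^\top .
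\]
Inversion proves point 1.

For point 2, \eqref{eq:factor} gives $|d_X|^2\ge\gamma|A|^2$. Hence $0<\theta M(X)\theta^*\le\mu(A)^2/\gamma$ by Lemma~\ref{lem:compare}. By a Schur complement, the upper bound is equivalent to the stated inequality.
\end{proof}

\subsection{Tuning Algorithm}
\begin{algorithm}[t]
\caption{Filter Tuning from Noisy Data}\label{alg:tuning}
\begin{algorithmic}
\State \textbf{Initialization}
\State \emph{Dataset:} \eqref{eq:dataset}.\quad\emph{Tuning:} order $n$, integer $K\ge1$.\quad Set $X_0\coloneqq I_r$.
\State \textbf{Filter Iteration}
\State For $k=0,\dots,K$, make a pass with the filter polynomial $d_{X_k}$ and set
\begin{equation}\label{eq:iteration}
X_{k+1}\coloneqq M(X_k)^{-1}.
\end{equation}
\State \textbf{Averaging}
\begin{equation}\label{eq:average}
\epsilon\coloneqq\lambda_{\max}\big(X_{K+1}^{-1}X_1\big)^{1/(2K)},\qquad X\coloneqq\sum_{k=1}^K\epsilon^{2k}X_k .
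\end{equation}
\State \textbf{Output:} the level $\epsilon$, the matrix $L\coloneqq X^{1/2}$, and the filter polynomial $d\coloneqq d_X$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tuning} combines the two parts of Lemma~\ref{lem:phi}.
\begin{itemize}
\item Every model $A$ forces the iterates to grow at rate at least $\mu(A)^{-2}$, although the algorithm never sees $A$. The observed growth therefore bounds all misfits from below at once.
\item By superadditivity, growth over $K$ steps can be averaged into growth in a single step. This produces one filter for which a whole mixture of models fits the data.
\end{itemize}
Neither a noise bound nor an initial model is required.

\begin{theorem}\label{thm:tuning}
Under Assumption~\ref{hyp:noisy}, the output of Algorithm~\ref{alg:tuning} has the following properties.
\begin{enumerate}
\item $LM_dL\preceq\epsilon^2I_r$.
\item For every $\Omega\ge0$,
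\begin{equation}\label{eq:root}
\epsilon\le\kappa^{1/K}\mu^\star_\Omega,\qquad\kappa\coloneqq\sqrt r\,(2+\Omega T)^{2n}.
\end{equation}
In particular, $\epsilon\le2\mu^\star_\Omega$ if $K\ge\log_2\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By \eqref{eq:average}, $\epsilon$ is the least positive number such that $X_1\preceq\epsilon^{2K}X_{K+1}$. Lemma~\ref{lem:phi} gives
\[
\epsilon^2\Phi(X)\succeq\sum_{k=1}^K\epsilon^{2k+2}X_{k+1}=X+\epsilon^2\big(\epsilon^{2K}X_{K+1}-X_1\big)\succeq X .
\]
Hence $M_d\preceq\epsilon^2X^{-1}$, which is point 1.

2) Let $A=\theta\psi$ have bandwidth at most $\Omega$, and normalize $|\theta|=1$. We first compare $A$ with the initial filter $d_0\coloneqq d_{X_0}=\sqrt r(1+Ts)^n$. Spectral factorization gives $|A|=|\alpha|$, where
\[
\alpha(s)=\gamma\prod_{k=1}^n(Ts-Ts_k),\qquad\gamma>0,\quad\operatorname{Re}s_k\le0,\quad|s_k|\le\Omega .
\]
The row $A/(1+Ts)^n$ is a polynomial in $(1-Ts)/(1+Ts)$ with coefficients $\theta$. Parseval's identity on the unit circle thus yields
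\[
1\le\sup_\omega\frac{|\alpha(\ii\omega)|}{|1+\ii\omega T|^n}\le\gamma(1+\Omega T)^n .
\]
Moreover,
\[
\frac{d_0(s)}{\alpha(s)}=\frac{\sqrt r}{\gamma}\prod_{k=1}^n\Big(1+\frac{T^{-1}+s_k}{s-s_k}\Big).
\]
The causal operator $1/(s-s_k)$ has norm at most $T$ on $L^2(0,T)$, so $d_0/\alpha$ has norm at most $\kappa$. It maps solutions of \eqref{eq:explain} for $E=d_0$ into solutions for $E=\alpha$. Therefore,
\begin{equation}\label{eq:initial}
\nu_A=\nu_\alpha\le\kappa\,\nu_{d_0}.
\end{equation}

Write $\mu=\mu(A)$. Since $X_0\succeq\theta^*\theta$, Lemma~\ref{lem:phi} gives $X_K\succeq\mu^{-2K}\theta^*\theta$ by induction. Thus $|A|\le\mu^K|d_{X_K}|$. By Lemma~\ref{lem:compare} and \eqref{eq:initial},
\[
\nu_{d_{X_K}}\le\mu^K\nu_A\le\kappa\mu^K\nu_{d_0}.
\]
This reads $X_{K+1}^{-1}\preceq\kappa^2\mu^{2K}X_1^{-1}$, so $\epsilon^{2K}\le\kappa^2\mu^{2K}$. Taking the infimum over $A$ proves \eqref{eq:root}.
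\end{proof}

\section{Models from the Tuned Filter}\label{sec:models}
By Theorem~\ref{thm:tuning}, it suffices to find a model whose misfit is comparable with $\epsilon$. Throughout this section, $\epsilon$, $L$, and $d$ are the output of Algorithm~\ref{alg:tuning}.

\subsection{Arbitrary Data}
Let $e$ be the residual of the pass with filter $d$, and define $V\coloneqq L\psi/d$ and $f\coloneqq Le$. By \eqref{eq:factor} and Theorem~\ref{thm:tuning},
\begin{equation}\label{eq:Vf}
|V|=1,\qquad\|f\|^2=\tr(LM_dL)\le r\epsilon^2 .
\end{equation}
By construction, $d(\partial)f=L\psi(\partial)y-B_0(\partial)u$ for a real polynomial matrix $B_0$ of degree at most $n$. Let $c$ be a $1\times r$ polynomial row of degree at most $k$. Apply $c(\partial)$ to this equation, and use \eqref{eq:fourier} with $E=dc$ and $F=cL\psi$. We find that $A=cL\psi$, if nonzero, is a model of order $n+k$ with
\begin{equation}\label{eq:rounding}
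\mu(A)^2\le\frac1{2\pi}\int_\R\frac{|c\hat f|^2}{|cV|^2}\dd\omega .
\end{equation}
The task is to choose $c$ so that $cV$ stays away from zero at all frequencies. Let $g,g'\in\R^{1\times r}$ be independent standard Gaussian rows. We begin with a single frequency.

\begin{lemma}\label{lem:gauss}
Let $\xi=g$, or $\xi=g+e^{\ii\varphi}g'$ with $\varphi\in\R$. For $W\in\C^{r\times q}$ with $|W|=1$, $w\in\C^r$, and $0<\tau\le1$,
\begin{equation}\label{eq:gauss}
\Prob(|\xi W|<\tau)\le3\tau,\qquad\Ex\,\frac{|\xi w|^2}{\tau^2+|\xi W|^2}\le\frac3\tau|w|^2 .
\end{equation}
If $\xi=g+\ii g'$, the factor $3/\tau$ can be replaced with $2+2\ln(2/\tau)$.
\end{lemma}
\begin{proof}
The quadratic form $|\xi W|^2$ in $(g,g')$ has mean $1$ or $2$. After diagonalization, it dominates a convex combination of terms $\eta^2$, where each $\eta$ is a standard normal linear form in $(g,g')$. The function $x\mapsto(\tau^2+x)^{-1}$ is convex and decreasing, so it suffices to bound the expectations with $\eta^2$ in place of $|\xi W|^2$. Bounding the normal density by $1/\sqrt{2\pi}$ gives
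\[
\Ex\,(\tau^2+\eta^2)^{-1}\le\sqrt{\pi/2}\,/\tau .
\]
The indicator of $\{|\xi W|<\tau\}$ is at most $2\tau^2/(\tau^2+|\xi W|^2)$, which proves the first bound.

Next, write $\xi w=a\eta+Z$, with $Z$ centered and independent of $\eta$. Since $|a|^2+\Ex|Z|^2\le2|w|^2$,
\begin{equation}\label{eq:split}
\Ex\,\frac{|\xi w|^2}{\tau^2+|\eta|^2}\le2|w|^2\max\big\{1,\ \Ex\,(\tau^2+|\eta|^2)^{-1}\big\},
\end{equation}
which proves the second bound.

If $\xi=g+\ii g'$, then $|\xi W|^2$ is a convex combination of terms $|\eta|^2$, where $\eta$ is $\xi$ times a normalized column of $W$. Each such $\eta$ is a circular Gaussian, so \eqref{eq:split} still holds. Now $|\eta|^2$ has density at most $1/2$. Hence $\Ex\,(\tau^2+|\eta|^2)^{-1}\le1+\frac12\ln(1+\tau^{-2})\le1+\ln(2/\tau)$.
\end{proof}

To pass to all frequencies, we parameterize the axis by the phase of the filter. Define the continuous function $\vartheta(\omega)$ by
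\[
e^{\ii\vartheta(\omega)}=d(\ii\omega)/d(-\ii\omega),\qquad\vartheta(0)=0 .
\]
It increases from $-n\pi$ to $n\pi$. We use the Bernstein inequality for rational functions \cite{li1995}, transferred from the disc to the half-plane: for every polynomial $p$ of degree at most $n$,
\begin{equation}\label{eq:bernstein}
\Big|\frac{\mathrm d}{\mathrm d\omega}\frac{p(\ii\omega)}{d(\ii\omega)}\Big|\le\vartheta'(\omega)\,\sup_{\ii\R}\Big|\frac pd\Big| .
\end{equation}
Applying it to $\tr(W^*V)$ for all constant $W$ with $|W|=1$ shows that $V$ is $1$-Lipschitz as a function of $\vartheta$, wherever the filter poles lie.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C_0$ with the following property. Let $J\coloneqq\lceil C_0r^2\ln r\rceil$ and $\tau\coloneqq15\sqrt r/J$. Then $\tau\le1$ and, for each of the choices $\xi=g+\ii g'$ and $\xi=g+e^{-\ii\vartheta}g'$,
\[
\Prob\Big(\inf_{\omega}|\xi V|\ge\tau\Big)\ge\frac34 .
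\]
\end{lemma}
\begin{proof}
Fix a frequency and write $\xi=g+e^{\ii\varphi}g'$. Some column of $V$ has norm at least $q^{-1/2}$. Let $w$ be its normalization. Seen as a vector of $\R^2$, $gw$ has a covariance with eigenvalues $(1\pm\beta)/2$, for some $\beta\in[0,1]$. The covariance of $\xi w$ is the sum of this matrix and of its rotation by $\varphi$, so it has eigenvalues $1\pm\beta\cos\varphi$. Its determinant is at least $\sin^2\varphi$. Bounding the Gaussian density gives
\begin{equation}\label{eq:smallball}
\Prob(|\xi V|<2\tau)\le\Prob(|\xi w|<2\tau\sqrt q)\le\frac{2q\tau^2}{|\sin\varphi|}.
\end{equation}

Consider the $2nJ$ points $\vartheta_j=(j+\frac12)\pi/J$, $-nJ\le j<nJ$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, the sum of $1/|\sin\varphi|$ over these points is at most $4nJ(1+\ln J)$ for both choices of $\xi$. By \eqref{eq:smallball} and $qn\le r$, the probability that $|\xi V|<2\tau$ at one of them is at most $1800r^2(1+\ln J)/J$. Since $r\ge2$, a large absolute $C_0$ makes this at most $1/8$ and ensures $\tau\le1$.

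By Markov's inequality, $|g|^2+|g'|^2\le16r$ with probability at least $7/8$. In that case, $\xi V$ is Lipschitz in $\vartheta$ with constant $|g|+2|g'|\le9\sqrt r$. Every $\vartheta$ lies within $\pi/(2J)$ of some $\vartheta_j$, and $9\sqrt r\,\pi/(2J)<\tau$. The claim follows.
\end{proof}

We can now state the guarantees that hold for every dataset.

\begin{theorem}\label{thm:arbitrary}
Under Assumption~\ref{hyp:noisy}, the following hold for an absolute constant $C$.
\begin{enumerate}
\item If $q=1$, the real model $A(s)=d(s)d(-s)$ of order $2n$ satisfies
\[
\mu(A)\le\sqrt{n+1}\;\epsilon .
\]
\item With probability at least $1/2$, the complex model $A=(g+\ii g')L\psi$ of order $n$ satisfies
\[
\mu(A)\le C\sqrt{r\ln r}\;\epsilon .
\]
\item With probability at least $1/2$, the real model $A(s)=(d(s)g+d(-s)g')L\psi(s)$ of order $2n$ satisfies
\[
\mu(A)\le Cr^{5/4}\sqrt{\ln r}\;\epsilon .
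\]
\end{enumerate}
If $K\ge\log_2\kappa$, each bound holds with $2\mu^\star_\Omega$ in place of $\epsilon$.
\end{theorem}
\begin{proof}
For point 1, take $c(s)=(L\psi(-s))^\top$. Then $cL\psi=d(s)d(-s)$ by \eqref{eq:factor}, and $c=\bar d\,V^*$ on the imaginary axis. The integrand of \eqref{eq:rounding} equals $|V^*\hat f|^2\le|\hat f|^2$, and \eqref{eq:Vf} gives the bound.

For points 2 and 3, take $c=g+\ii g'$ and $c(s)=d(s)g+d(-s)g'$, respectively. On the imaginary axis, $c$ is a scalar multiple of the corresponding $\xi$ in Lemma~\ref{lem:uniform}. With probability at least $3/4$, \eqref{eq:rounding} then gives $\mu(A)^2\le2Y$, where
\begin{equation}\label{eq:Y}
Y\coloneqq\frac1{2\pi}\int\frac{|\xi\hat f|^2}{\tau^2+|\xi V|^2}\dd\omega .
\end{equation}
By Lemma~\ref{lem:gauss} and \eqref{eq:Vf}, we have $\Ex Y\le(2+2\ln(2/\tau))r\epsilon^2$ in point 2 and $\Ex Y\le3r\epsilon^2/\tau$ in point 3. Also, $Y\le4\Ex Y$ with probability at least $3/4$. Since $1/\tau=O(r^{3/2}\ln r)$, both bounds follow. The last statement is Theorem~\ref{thm:tuning}.
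\end{proof}

Once $A$ is fixed, one regression with a matched filter returns $B$ and $\mu(A)$, by Lemma~\ref{lem:compare}. Keeping the best of $j$ independent draws reduces the failure probability to $2^{-j}$.

\begin{remark}
Let $q=1$ and $m=0$, and let $y\in L^2(0,\infty)$ be an impulse response. Then $\mu(A)$ is the error of $\mathcal H_2$ approximation with denominator $A$. The arguments above apply on the half-line, with any $T>0$ in \eqref{eq:psi}. The only change is that, for a Hurwitz competitor $A$ of degree $n$, Lemma~\ref{lem:compare} gives \eqref{eq:initial} with $\kappa=\sqrt{n+1}\,\sup|A/d_0|\,\sup|d_0/A|$. Square-integrable solutions of $d(\partial)d(-\partial)x=0$ satisfy $d(\partial)x=0$. Hence $d$ itself is a real stable model of order $n$, with $\mu(d)\le\sqrt{n+1}\,\kappa^{1/K}\mu(A)$.
\end{remark}

\subsection{Data That Single Out the Plant}
We now show that the dependence on $n$ disappears when the data discriminate between models. No randomization is needed. Let $\hat g\in\R^{1\times r}$ be a unit row that maximizes $|\hat gL\psi(0)|$, and define the real model of order $n$
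\begin{equation}\label{eq:estimate}
\hat A\coloneqq\hat gL\psi .
\end{equation}

Let $A_\circ$ be a real model of degree $n$ that does not vanish on the imaginary axis. It is used only in the analysis. For a plant with output noise only, this condition excludes imaginary poles. If all channels are noisy, it only excludes uncontrollable imaginary modes. For polynomial rows of degree at most $n$, define
\[
\|R\|_\circ\coloneqq\sup_\omega\frac{|R(\ii\omega)|}{|A_\circ(\ii\omega)|},\qquad\delta(A)\coloneqq\inf_{\gamma\in\R}\|\gamma A-A_\circ\|_\circ .
\]
Thus $\delta(A)$ is the relative error of $A$, uniformly in frequency. The best fit achieved by a substantially different model is
\begin{equation}\label{eq:rho}
\rho\coloneqq\inf\{\mu(A): A\text{ is real, has order }n,\text{ and }\delta(A)\ge1/5\}.
\end{equation}

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{hyp:noisy} hold, let $A_\circ$ be as above with bandwidth at most $\Omega$, and set $\bar\epsilon\coloneqq\kappa^{1/K}\mu(A_\circ)$. Suppose that
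\begin{equation}\label{eq:gap}
\rho\ge34\sqrt q\;\bar\epsilon .
\end{equation}
Then:
\begin{enumerate}
\item The model \eqref{eq:estimate} satisfies
\[
\mu(\hat A)\le\Big(1+256q\frac{\bar\epsilon^{\,2}}{\rho^2}\Big)\epsilon\le\frac54\,\kappa^{1/K}\mu^\star_\Omega,\qquad\delta(\hat A)\le\frac{6\bar\epsilon}\rho .
\]
\item The data do not support a better accuracy, up to absolute constants: some real model $A'$ of order $n$ has $\mu(A')\le4\bar\epsilon$ and $\delta(A')\ge\bar\epsilon/(13\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\nu_\circ\coloneqq\nu_{A_\circ}$. By Theorem~\ref{thm:tuning}, both $\epsilon$ and $\nu_\circ(A_\circ)=\mu(A_\circ)$ are at most $\bar\epsilon$. For real rows $R$, define $\ell(R)\coloneqq R(0)A_\circ(0)^\top/|A_\circ(0)|^2$, so that $\ell(A_\circ)=1$ and $|\ell(R)|\le\|R\|_\circ$.

If $\ell(R)=0$ and $\|R\|_\circ=x$, then $\|\gamma(A_\circ+R)-A_\circ\|_\circ\ge\max\{|\gamma-1|,\ |\gamma|x-|\gamma-1|\}$ for every $\gamma$. Hence
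\begin{equation}\label{eq:far}
\delta(A_\circ+R)\ge x/(2+x).
\end{equation}
For $x=1/2$, the model $A_\circ+R$ competes in \eqref{eq:rho} and satisfies $|A_\circ+R|\ge|A_\circ|/2$. Lemma~\ref{lem:compare} then gives $\rho\le2\bar\epsilon+2\nu_\circ(R)$. Since $\bar\epsilon\le\rho/4$, homogeneity yields
\begin{equation}\label{eq:coercive}
\|R\|_\circ\le2\nu_\circ(R)/\rho\qquad\text{for all real }R\text{ with }\ell(R)=0 .
\end{equation}

1) Scaling $X$ by a positive number preserves $LM_dL$ and only rescales $\hat A$. We may thus assume $\sup_\omega|d|/|A_\circ|=1$. Applying $\ell$ to each row, write
\[
L\psi=bA_\circ+\Delta,\qquad b\in\R^r,\qquad\Delta(0)A_\circ(0)^\top=0 .
\]
Here $|b|\le|d(0)|/|A_\circ(0)|\le1$. For every real unit row $h$, Lemma~\ref{lem:compare} and Theorem~\ref{thm:tuning} give $\nu_\circ(hL\psi)\le\nu_d(hL\psi)\le\epsilon$. Hence $\nu_\circ(h\Delta)\le2\bar\epsilon$, and \eqref{eq:coercive} yields
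\begin{equation}\label{eq:rows}
\|h\Delta\|_\circ\le4\bar\epsilon/\rho .
\end{equation}
At each frequency, \eqref{eq:rows} bounds the operator norm of the real matrix $[\operatorname{Re}\Delta\;\operatorname{Im}\Delta]$, which has only $2q$ columns. Therefore,
\[
|\Delta|\le\eta|A_\circ|,\qquad\eta\coloneqq4\sqrt{2q}\,\bar\epsilon/\rho\le1/6 .
\]
From $|d|=|L\psi|\le(|b|+\eta)|A_\circ|$ and the normalization, we get $|b|\ge1-\eta$.

The choice of $\hat g$ ensures $|\hat A(0)|\ge|b||A_\circ(0)|$. The two terms of $\hat A(0)=(\hat gb)A_\circ(0)+\hat g\Delta(0)$ are orthogonal, so $|b|^2\le(\hat gb)^2+\eta^2$. With $\Pi\coloneqq I_r-\hat g^\top\hat g$, it follows that
\[
|\Pi b|\le\eta,\qquad|\hat gb|\ge1-2\eta\ge\tfrac23,\qquad|\hat A|\ge(1-3\eta)|A_\circ|\ge\tfrac12|A_\circ| .
\]
Consequently, $|\Pi L\psi|\le2\eta|A_\circ|\le4\eta|\hat A|$ and
\[
|d|^2=|\hat A|^2+|\Pi L\psi|^2\le(1+16\eta^2)|\hat A|^2 .
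\]
Lemma~\ref{lem:compare} gives $\mu(\hat A)\le(1+8\eta^2)\nu_d(\hat A)\le(1+8\eta^2)\epsilon$. Together with \eqref{eq:root}, this proves the bounds on the misfit. By \eqref{eq:rows}, we also have $\|\hat A/(\hat gb)-A_\circ\|_\circ\le6\bar\epsilon/\rho$.

2) Choose a real $A$ with $\delta(A)\ge1/5$, $\mu(A)\le2\rho$, and $\|A\|_\circ=1$. Let $R\coloneqq A-\ell(A)A_\circ$. Then
\begin{equation}\label{eq:sixth}
2\ge\|R\|_\circ\ge\max\{1-|\ell(A)|,\ |\ell(A)|/5\}\ge1/6 .
\end{equation}
Since $|A|\le|A_\circ|$, we have $\nu_\circ(A)\le\mu(A)$, and thus $\nu_\circ(R)\le2\rho+\bar\epsilon$. Set $a\coloneqq\bar\epsilon/\rho\le1/34$ and $A'\coloneqq A_\circ+aR$. Then $|A'|\ge(1-2a)|A_\circ|$, so $\mu(A')\le(3+a)\bar\epsilon/(1-2a)\le4\bar\epsilon$. Finally, \eqref{eq:far} gives $\delta(A')\ge a/(12+a)\ge a/13$.
\end{proof}

\begin{remark}
Condition \eqref{eq:gap} can be read as a noise threshold. Let $y=y_\circ+v$, where $A_\circ$ fits $(u,y_\circ)$ exactly, and let $\rho_\circ$ be the value of \eqref{eq:rho} for the noise-free record. If only the multiples of $A_\circ$ fit that record exactly, then $\nu_\circ$ is a norm on the kernel of $\ell$, and \eqref{eq:sixth} shows that $\rho_\circ>0$. Misfits are $1$-Lipschitz in $y$. Hence, for $K\ge\log_2\kappa$, condition \eqref{eq:gap} holds whenever
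\[
\|v\|\le\rho_\circ/(69\sqrt q).
\]
Conversely, any noise level above $\rho_\circ$ suffices to turn the record into an exact trajectory of a model with $\delta\ge1/5$. The two thresholds differ by a factor that does not depend on $n$, on $T$, or on the plant.
\end{remark}

\begin{remark}
Theorem~\ref{thm:gap} leads back to stabilization. Let $q=2$ and $m=0$, with $y$ containing the output and the input of a plant $A_\circ$. The controller $G_2/G_1$ gives the closed-loop polynomial $A_\circ G$, where $G=\col(G_1,G_2)$. Suppose that it stabilizes $\hat A$ with normalized coprime factor margin $\beta$ \cite{glover1989}, that is, $\hat AG$ is Hurwitz and $|\hat AG|\ge\beta|\hat A||G|$. After rescaling $\hat A$, point 1 gives $|\hat A-A_\circ|\le8(\bar\epsilon/\rho)|\hat A|$. If $\beta>8\bar\epsilon/\rho$, the stable function $A_\circ G/(\hat AG)-1$ has $\mathcal H_\infty$ norm less than one. Thus the controller stabilizes the plant.
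\end{remark}

\section{Discrete-Time Data and Hankel Approximation}\label{sec:discrete}
We keep the same symbols for a record $(u(t),y(t))$, $t=0,\dots,N-1$, with $N>2n$. In Definition~\ref{def:model}, replace $\partial$ with the forward shift and $\|\cdot\|$ with the Euclidean norm. The equation of a model of order $k$ is imposed for $t=0,\dots,N-1-k$. Let $\mu^\star$ be the infimum of the misfit over all models of order $n$.

For $m=0$, minimizing over real models is the Hankel structured total least squares problem. It asks for the sequence nearest to $y$ whose Hankel matrix with $n+1$ block rows does not have full row rank.

Algorithm~\ref{alg:tuning} is used with $\psi(z)\coloneqq\col(1,z,\dots,z^n)\otimes I_q$. The unit circle replaces the imaginary axis, the point $z=1$ replaces $s=0$, and $z^np(1/z)$ replaces $p(-s)$. The polynomial $d_X$ has degree $n$ and all its roots in the open unit disc, some of them possibly at the origin.

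\begin{theorem}\label{thm:discrete}
Consider Algorithm~\ref{alg:tuning} in discrete time, under Assumption~\ref{hyp:noisy}.
\begin{enumerate}
\item Theorems~\ref{thm:tuning}, \ref{thm:arbitrary}, and \ref{thm:gap} hold without any bandwidth restriction, with $\mu^\star$ in place of $\mu^\star_\Omega$ and $\kappa\coloneqq\sqrt r(2N)^n$.
\item With probability at least $1/2$, the real model $A=gL\psi$ of order $n$ satisfies
\[
\mu(A)\le30\sqrt{rN}\;\epsilon\le30\sqrt{rN}\,\kappa^{1/K}\mu^\star .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Lemma~\ref{lem:compare} holds with Fourier series in place of Fourier transforms, for rows $E$ and $F$ whose degree does not exceed the order of the model. All the rows used above have this property. The phase $\vartheta$ of $d(z)/(z^nd(1/z))$ again increases from $-n\pi$ to $n\pi$, and \eqref{eq:bernstein} holds on the circle.

The only step that changes is \eqref{eq:initial}. For $|\theta|=1$, the Fej\'er--Riesz theorem gives $|\theta\psi|=|\alpha|$, with $\alpha(z)=\gamma\prod_{k=1}^n(z-z_k)$, $\gamma>0$, and $|z_k|\le1$. Parseval's identity yields $1\le2^n\gamma$. Each causal operator $z/(z-z_k)$ has norm at most $N$ on sequences of length $N$. Since $d_0=\sqrt r\,z^n$, the operator $d_0/\alpha$ has norm at most $\kappa$, which proves \eqref{eq:initial}.

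2) For a real nonzero row $E$ of degree at most $n$, let $\mathcal T_E$ be the matrix of the left-hand side of \eqref{eq:explain}. For $\phi\in\R^{N-n}$,
\begin{equation}\label{eq:toeplitz}
\|\mathcal T_E^\top\phi\|^2=\frac1{2\pi}\int_{-\pi}^\pi|E|^2|\hat\phi|^2\dd\omega .
\end{equation}
Thus $\mathcal T_E$ has full row rank, and the least value of $\|f\|^2$ subject to $\mathcal T_Ef=x$ is $x^\top(\mathcal T_E\mathcal T_E^\top)^{-1}x$.

Let $\tau\coloneqq1/(24N)$ and $S\coloneqq\{\omega\in(-\pi,\pi):|gV|<\tau\}$. By Lemma~\ref{lem:gauss}, the expected length of $S$ is at most $6\pi\tau=\pi/(4N)$. With probability at least $3/4$, its length is therefore at most $\pi/N$. Suppose that this is the case.

The vector $\mathcal T_d^\top\phi$ has $N$ entries, so $|d|^2|\hat\phi|^2\le N\|\mathcal T_d^\top\phi\|^2$ at every frequency. Hence $S$ carries at most half of the integral \eqref{eq:toeplitz} for $E=d$. Outside $S$, we have $|A|\ge\tau|d|$. It follows that $\tau^2\mathcal T_d\mathcal T_d^\top\preceq2\mathcal T_A\mathcal T_A^\top$. For $F\coloneqq[A\;\,\tau d]$, this gives $\mathcal T_F\mathcal T_F^\top\preceq3\mathcal T_A\mathcal T_A^\top$. By \eqref{eq:fourier} with $E=dg$,
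\[
\mu(A)^2\le3\nu_F(A)^2\le3Y ,
\]
where $Y$ is defined by \eqref{eq:Y} with $\xi=g$ and the present $\tau$. Lemma~\ref{lem:gauss} and \eqref{eq:Vf} give $\Ex Y\le72rN\epsilon^2$. Thus $3Y\le864rN\epsilon^2$ with probability at least $3/4$, and point 2 follows.
\end{proof}

\begin{remark}
Assumption~\ref{hyp:noisy} implies $r\le N$, so $K=O(n\log N)$ iterations ensure $\epsilon\le2\mu^\star$, regardless of the data and of the noise level. Each pass takes one scalar spectral factorization of degree $n$ and $O(Nn^2(q+m)^2)$ arithmetic operations. These counts refer to exact arithmetic, with spectral factorizations and eigendecompositions of size $r$ as primitives. We make no claim about rounding errors.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We showed that the filter of derivative-free data-driven control can be tuned from noisy data by a monotone iteration, and that the tuned filter approximates the global solution of the associated single-output identification problem. For arbitrary data, the approximation factor is independent of the record if complex coefficients or twice the order are allowed. Under the conditions of Theorem~\ref{thm:gap}, a real model of the given order is obtained within a constant factor.

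We have not obtained, for arbitrary finite records, a real model of order exactly $n$ with a factor that depends only on $n$ and $q$. We also do not know whether the factors in Theorem~\ref{thm:arbitrary} are the best that efficient algorithms can achieve. These questions remain open, as does the extension to multi-output models of prescribed McMillan degree.

\end{document}
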